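# How Many Subnetwork Queries Does Exact Inference of a Noisy-OR Network Require?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kearns and Mansour [KM98] recover the hidden structure of a two-layer noisy-OR network by means of *Subnetwork Equivalence Queries* (SEQ's). The learner proposes a wiring for a set of outputs and is told whether it is correct, up to renaming the hidden inputs. For $m$ inputs, $n$ outputs, fan-in $k$ and $\ell$ known weight values, their Theorem 3.2 shows that $mn\,k^{2k}\ell^k$ queries suffice, each on $k+1$ outputs.

We determine how far this bound can be improved. The answer is governed by the exponent

$$\gamma_\ell=\frac{2\ln \ell}{\ln \ell+(1+1/\ell)\ln(\ell+1)},\qquad \gamma_2\approx 0.592,\quad \gamma_3\approx0.746,\quad \gamma_4\approx0.816 .$$

For fixed $\ell\ge2$, every learner needs $\exp(k^{\gamma_\ell-o(1)})$ SEQ's, provided $m\ge k$ and $n\ge\log_2k+2$. This holds even if the learner is randomized, may query subnetworks of any size, and knows the output distribution exactly. Conversely,
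$$kn\min(m,n)+n\exp(k^{\gamma_\ell+o(1)})$$
SEQ's suffice, each on at most $\lfloor\log_2k\rfloor+2$ outputs.

Kearns and Mansour answer SEQ's from data under a condition they call *unique polynomials*. For a known class that satisfies this condition on every subnetwork, and fixed $\ell$, we show that the stretched exponential can be replaced by $\exp(O(\log^\ell k))$. For multiplicatively independent weights, we construct such a class that requires $\exp(\Omega(\log^\ell k))$ queries.

Two ideas produce the exponent $\gamma_\ell$:

- The cost of learning is controlled by the largest number of contingency tables, of any dimension and with about $k$ items, that have the same line sums.
- These tables differ by points of a highly symmetric lattice. A volume argument bounds their number from below. The reverse Minkowski theorem of Regev and Stephens-Davidowitz [RS24] shows that this bound has the right exponent.

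Later algorithms for noisy-OR networks [HS13, JHS13, AGMR17] work from moments under further structural assumptions. We know of no earlier lower bound for SEQ's, and no improvement of the upper bound in [KM98]. On the counting side, [BH10] treats multiway tables with long sides and prescribed one-dimensional margins. Closer to our setting of fixed side and growing dimension is [PK12], which bounds the number of Latin hypercubes by switching disjoint components and by counting slice by slice. Neither work addresses the maximum over all line sums.

Our results concern the number and size of queries. We make no claim about optimal running time or sample size.

Section 2 translates networks into tables. Section 3 bounds the number of queries, from both sides, by a count of tables, and Section 4 estimates that count. Section 5 treats unique polynomials, and Section 6 collects the results.

## 2 Definitions and Preliminaries

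We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. A network has hidden inputs $X_1,\dots,X_m$, outputs $Y_1,\dots,Y_n$, and weights $\eta_{ij}\in[0,1]$. The inputs are independent bits, each equal to 0 with probability $p$. Given the inputs, the outputs are independent, and $Y_j=0$ with probability $\prod_{i:X_i=1}\eta_{ij}$. We call $X_i$ and $Y_j$ *connected* if $\eta_{ij}\ne1$.

The weights lie in a known set $A$ consisting of 1 and $\ell\geq1$ other values. Let $C_{\rm all}$ be the class of all such networks in which each output is connected to at most $k$ inputs. Throughout,
$$q=\ell+1,\qquad s=\lfloor\log k\rfloor+2,\qquad \gamma=\gamma_\ell .$$

The *row* of $X_i$ is $(\eta_{i1},\dots,\eta_{in})$. Two networks are *structurally equivalent* if they have the same multiset of rows. We therefore identify a network with its *table* $T:A^n\to\mathbb Z_{\ge0}$, where $T(x)$ counts the rows equal to $x$. The subnetwork on a set $J$ of outputs is the *marginal* $T_J$, obtained by restricting all rows to $J$.

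An SEQ names a set $J$ and a table $H$, and is answered YES exactly when $T_J=H$. An algorithm *learns* a class if, for every target in the class, it outputs the target's table with probability at least $2/3$. Query counts are worst-case.

A *line* in $A^r$ is a set of $q$ cells obtained by fixing all coordinates but one. Two tables on $A^r$ have the same line sums exactly when they have the same marginals on all proper subsets of $[r]$. A *fiber* is the set of all tables on $A^r$, for some $r\ge1$, with given line sums. Its members have a common *total* $\sum_xT(x)$. Define
$$\Phi(k)=\text{the largest size of a fiber of total at most }k,\text{ over all dimensions }r .$$
Taking $r=1$ shows that $\Phi(k)\ge k+1$. The following standard fact limits the dimensions that matter.

**Lemma 2.1** *If a fiber on $A^r$ of total at most $k$ has two distinct members, then $r\le\log(2k)$. In particular, $r<s$.*

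**Proof:** A nonzero function with zero line sums has at least two nonzero slices along its last coordinate, and each slice has zero line sums. By induction, it has at least $2^r$ nonzero entries. The difference of the two members has at most $2k$. □

## 3 From Queries to Fibers

### 3.1 Lower Bounds for SEQ's

Members of a fiber can be told apart only by a query that includes all their outputs, and such a query tests one member. We first show that this cost accumulates over disjoint copies.

Let $\mathcal F$ be a subset of a fiber on $A^r$ of total at most $k$. Suppose that $g\ge1$, $m\ge gk$ and $n\ge gr$. Fix $g$ disjoint groups of $r$ outputs, and wire each group to its own inputs according to some member of $\mathcal F$. Set all other weights to 1. This gives a class $\mathcal F^g\subseteq C_{\rm all}$ of $|\mathcal F|^g$ inequivalent networks.

**Lemma 3.1** *Learning $\mathcal F^g$ requires at least $g(|\mathcal F|/6-1)$ SEQ's, whatever their size.*

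**Proof:** Suppose $Q$ queries suffice. Fix the random bits so that the learner succeeds on at least half the targets. We simulate it by *tests*, each asking whether one group has a specified table.

Given an SEQ $(J,H)$, go through the groups contained in $J$. Test whether each agrees with $H$, unless an earlier successful test has already revealed its table. Stop and answer NO at the first disagreement. If there is none, we know the marginal on the intersection of $J$ with every group, since proper marginals are constant on $\mathcal F$. The groups have disjoint inputs, so we know $T_J$ and can answer.

A run has at most $g$ successful tests and at most $Q$ failed ones. The string of test outcomes determines the learner's output, and no such string is a proper prefix of another. Padding them to exactly $g$ successes and $Q$ failures shows that there are at most $\binom{Q+g}{g}$ strings. Hence
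$$\tfrac12|\mathcal F|^g\le\binom{Q+g}{g}\le\bigl(e(1+Q/g)\bigr)^g,$$
and $2e<6$ gives the claim. □

Two elementary examples account for the size of the queries and the dependence on $n$. The first is the familiar parity obstruction to inclusion-exclusion (compare [KLS96]).

**Lemma 3.2**

*(a) If $m\ge2k$ and $n\ge s$, then $C_{\rm all}$ cannot be learned with SEQ's on fewer than $s$ outputs.*

*(b) If $m\ge n\ge3$, then learning $C_{\rm all}$ with SEQ's on at most $t$ outputs requires $\Omega(n^2/t^2)$ queries.*

**Proof:** Fix $a\in A\setminus\{1\}$. For (a), compare the rows of $\{1,a\}^s$ having an even number of $a$'s with those having an odd number. Each set uses $2^{s-1}\le2k$ inputs and has fan-in $2^{s-2}\le k$. The two sets have the same proper marginals. Pad both with unconnected inputs and outputs.

For (b), let $N_0$ connect each $Y_j$ only to $X_j$, with weight $a$. For $i<j$, obtain $N_{ij}$ by rewiring $Y_j$ to $X_i$. Only a query containing both $i$ and $j$ distinguishes $N_{ij}$ from $N_0$. Following the run on $N_0$, we see that a deterministic learner making $Q$ queries succeeds on at most $1+Q\binom t2$ of these $1+\binom n2$ targets. Now average over the random bits. □

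### 3.2 A Guess-and-Check Algorithm Using SEQ's

Let $C\subseteq C_{\rm all}$ be known to the learner. Let $F(C)$ be the largest number of distinct marginals $T_J$, with $T\in C$, that lie in one fiber, maximized over sets $J$ with $1\le|J|\le s$.

Every such marginal has at least $m-ks$ all-ones rows. Deleting $\max(m-ks,0)$ of these rows from each shows that
$$F(C)\le\Phi(ks).\tag{1}$$

Our basic subroutine, LEARN$(J)$, finds $T_J$ when $|J|\le s$. It visits the nonempty subsets of $J$ in order of size. For each subset, it tries all candidates from $C$ that have the proper marginals already found. This takes at most $2^sF(C)\le4kF(C)$ queries.

As in [KM98], we add outputs one at a time. The next lemma adapts the short names for basic blocks used in [K94, KM98].

**Lemma 3.3** *Given a multiset $U$ of at most $k$ vectors in $A^I$, one can find at most $k$ sets $I_t\subseteq I$, each of size at most $\lfloor\log k\rfloor$, with the following property. Every extension $U'$ of $U$ to one new coordinate $i$ is determined by its marginals on the sets $I_t\cup\{i\}$.*

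**Proof:** Start with the distinct vectors of $U$. While more than one remains, choose a coordinate on which they are not constant, and keep those with a least frequent value among the values that occur. After at most $\lfloor\log k\rfloor$ steps a single vector $x^1$ remains. Let $I_1$ be the set of coordinates chosen. Remove $x^1$ and repeat, obtaining $x^2,I_2$, and so on.

On $I_t$, the vector $x^t$ differs from every later vector. So the marginal of $U'$ at $(x^t|_{I_t},a)$ equals $U'(x^t,a)$ plus a known selection of the terms $U'(x^u,a)$ with $u<t$. These equations can be solved in order. □

Calling LEARN for every such marginal would be wasteful. Instead we guess by plurality vote, as in the halving algorithm [L88], and call LEARN only after a wrong guess.

**Theorem 3.4** *Every known class $C\subseteq C_{\rm all}$ can be learned deterministically with at most*
$$kn\min(m,n)+4k^3s\,nF(C)$$
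*SEQ's, each on at most $s$ outputs.*

**Proof:** Suppose $T_{[j-1]}$ is known. Choose $I^*\subseteq[j-1]$ on which the distinct rows of $T_{[j-1]}$ remain distinct. By keeping a coordinate only when it refines the current partition of the rows, we ensure that $|I^*|\le\min(m,n)$.

Let $U$ be the multiset of rows of the at most $k$ inputs connected to $Y_j$. It suffices to find $U_{I^*\cup\{j\}}$. Indeed, each row's restriction to $I^*$ determines its restriction to $[j-1]$, and all remaining inputs have weight 1 at $Y_j$.

Call LEARN$(\{j\})$ to get $U_{\{j\}}$, and then add the coordinates of $I^*$ one at a time. Suppose $U_{I\cup\{j\}}$ is known and $i$ is next. Apply Lemma 3.3 to $U_{I\cup\{j\}}$, and put $J_t=I_t\cup\{i,j\}$, so that $|J_t|\le s$. The tables $U_{J_t}$ and $T_{J_t}$ determine each other. The first is the part of the second with $x_j\ne1$, and the other entries follow by subtraction from the known table $T_{J_t\setminus\{j\}}$.

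Guess coordinate $i$ of each row $x$ of $U_{I\cup\{j\}}$ as follows.

- If $x$ is all ones on $I$, guess 1.
- Otherwise, consider the *block* of all inputs whose rows agree with $x$ on $I$. Guess their most frequent weight at $Y_i$, breaking ties by a fixed rule. This can be read from $T_{[j-1]}$.

Check the guessed extension with one SEQ on each $J_t$, counting a proposed table with a negative entry as a NO. If all answers are YES, the extension is correct by Lemma 3.3. Otherwise, call LEARN$(J_t)$ for every $t$ and compute the correct extension.

When a guessed extension is wrong, some input connected to $Y_j$ has a weight at $Y_i$ different from the one guessed for its row. Charge the failure to that input. An input is charged at most once while its row is all ones on $I$. Once its row is not all ones on $I$, its block has at most $k$ members, because they are connected to a common output. Each further charge at least halves that block. So each input is charged at most $s-1$ times.

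Adding $Y_j$ therefore takes at most $k\min(m,n)$ checking queries and at most $1+k^2(s-1)\le k^2s$ calls to LEARN. □

## 4 Counting Tables with Given Line Sums

By Lemma 3.1, Theorem 3.4 and (1), it remains to estimate $\Phi$.

**Theorem 4.1** *There is an absolute constant $c$ such that, for all $k,\ell\ge1$,*
$$\frac{k^{\gamma}}{60\sqrt{\ln 4k}}\ \le\ \log\Phi(k)\ \le\ c\,k^{\gamma}\bigl(\log(2k)\log q\bigr)^{3/2}.$$

### 4.1 The Lattice of Differences

Fix $r\ge0$. Let $V$ be the space of real functions on $A^r$ with zero line sums, and let $L$ be the lattice of its integer points. For $r=0$ these are $\mathbb R$ and $\mathbb Z$. Let $P$ be the orthogonal projection onto $V$, and let $e_x$ be the indicator of the cell $x$. Put
$$D=\ell^r,\qquad\lambda=q^{r/(2\ell)},\qquad\theta=(\ell/q)^{r/2},\qquad K=\sqrt{\ell\,q^{1+1/\ell}} .$$
Direct calculation gives
$$q^r\theta\lambda=K^r,\qquad \theta/\lambda=D/K^r,\qquad D=(K^r)^\gamma.\tag{2}$$
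Since $(1+1/\ell)^\ell\le q\le2^\ell$, we also have $q\le K\le\sqrt2\,q$. In particular, $0\le\gamma<1$.

The proof will show that, up to logarithmic factors, $K^r$ is the total needed to use all $D$ degrees of freedom of a fiber. The last identity in (2) then explains the exponent.

**Lemma 4.2** *An element of $V$ is determined by its values on $(A\setminus\{1\})^r$. The lattice $L$ has rank $D$ and determinant $\lambda^D$, and $\|Pe_x\|_2=\theta$ for every cell $x$.*

**Proof:** The first claim follows from the line sums, by induction on the number of coordinates equal to 1. For $a\in(A\setminus\{1\})^r$, the vector $\bigotimes_j(e_{a_j}-e_1)$ lies in $L$ and restricts to the indicator of $a$ on $(A\setminus\{1\})^r$. These $D$ vectors therefore form a basis of $L$.

Their Gram matrix is the $r$-th Kronecker power of the $\ell\times\ell$ matrix $\mathrm{Id}+\mathbf 1\mathbf 1^{\top}$, whose determinant is $q$. Thus $(\det L)^2=q^{r\ell^{r-1}}=\lambda^{2D}$.

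Finally, $P$ is the $r$-th Kronecker power of the $q\times q$ matrix $\mathrm{Id}-\mathbf 1\mathbf 1^\top/q$, so its diagonal entries are $\theta^2$. □

We next show that no sublattice is denser than $L$. The argument from symmetry is known (see [GR13]), and we include it for completeness.

**Lemma 4.3** *Every sublattice $L'\subseteq L$ satisfies $\det L'\ge\lambda^{\operatorname{rank}L'}$.*

**Proof:** The group $\Gamma=\mathrm{Sym}(A)^r$ permutes the cells and acts on $L$ by isometries. It acts irreducibly on $V$. To see this, let an invariant subspace contain $f$ with $f(x)\ne0$. Averaging over the stabilizer of $x$ has rank one on each tensor factor of $V$, and so maps $f$ to a multiple of $Pe_x$. This multiple is nonzero, because averaging preserves the value at $x$. The images of $Pe_x$ under $\Gamma$ span $V$.

Let $\mu$ be the minimum of $(\det L')^{1/\operatorname{rank}L'}$ over nonzero sublattices. It exists because only finitely many sublattices have determinant below a given bound. Call $L'$ *tight* if $\det L'=\mu^{\operatorname{rank}L'}$. We use the standard inequality [G84]
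$$\det(L'\cap L'')\,\det(L'+L'')\le\det L'\,\det L'',$$
where $\det\{0\}=1$. The ranks on the two sides have equal sums, so a sum of tight sublattices is tight.

Sum the $\Gamma$-images of a nonzero tight sublattice. The result is tight and invariant, and hence has rank $D$. Its determinant $\mu^D$ is then at least $\det L=\lambda^D$. □

### 4.2 Finding a Large Fiber

We prove the lower bound of Theorem 4.1. Put $z=k/(12\sqrt{\ln4k})$. It suffices to show that $\log\Phi(k)\ge z^\gamma/5$. For $z<1$ this follows from $\Phi(k)\ge2$. Otherwise, write $z=yK^r$ with $r\ge0$ an integer and $1\le y<K$. Note that $q^r\le K^r\le k$.

We first find many lattice vectors with small entries. Let $u=\sqrt{2\ln4k}$ and
$$B=\{f\in V:\|f\|_\infty\le2\lambda\theta u\}.$$
Let $\xi$ be a centered Gaussian vector in $V$ with standard deviation $2\lambda$ in every direction. Each entry $\xi(x)=\langle\xi,Pe_x\rangle$ has standard deviation $2\lambda\theta$, so
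$$\mathbf{Pr}[\xi\notin B]\le q^r\cdot2e^{-u^2/2}\le\tfrac12 .$$
The density of $\xi$ is at most $(2\lambda\sqrt{2\pi})^{-D}\le(5\lambda)^{-D}$. Hence
$$\operatorname{vol}B\ge\tfrac12(5\lambda)^D\ge2^D\det L .$$

By averaging over translates (Blichfeldt's principle), some translate of $B$ contains at least $2^D$ points of $L$. Subtract one of these points from all of them. This gives a set $S\subseteq L$ of at least $2^D$ vectors whose entries have absolute value at most $M=\lfloor4\lambda\theta u\rfloor$. By (2),
$$q^rM\le6K^r\sqrt{\ln4k}.$$

Let $h=\min(\lfloor y\rfloor,\lfloor q/2\rfloor)$. Since $\lfloor y\rfloor\ge y/2$ and $\lfloor q/2\rfloor\ge q/3\ge K/(3\sqrt2)$, we have $h\ge y/5$. For $f_1,\dots,f_h\in S$, form the table on $A^{r+1}$ whose $q$ slices along the last coordinate are
$$M+f_1,\ M-f_1,\ \dots,\ M+f_h,\ M-f_h,\ 0,\ \dots,\ 0 .$$
Its entries are nonnegative integers. Lines in the last direction sum to $2hM$. Other lines sum to $qM$ in the first $2h$ slices and to 0 in the rest. So all these tables lie in one fiber, of total
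$$2hq^rM\le12yK^r\sqrt{\ln4k}=k.$$
There are at least $2^{hD}$ of them, and
$$hD\ge\tfrac15y(K^r)^\gamma\ge\tfrac15z^\gamma .\qquad\square$$

### 4.3 Bounding Every Fiber

Volume alone gives no upper bound, since a small fiber polytope could contain many lattice points lying in a proper affine subspace. The following result, together with Lemma 4.3, controls this possibility.

**Theorem 4.4** *([RS24]) There is an absolute constant $c_0$ with the following property. If every sublattice of a rank-$D$ lattice $\mathcal L$ has determinant at least 1, then*
$$\sum_{v\in\mathcal L}e^{-\pi\tau^2\|v\|_2^2}\le\tfrac32,\qquad\text{where }\tau=c_0\log(2D).$$

By Poisson summation, translating the lattice does not increase this sum. Apply the theorem to $L/\lambda$. It follows that a ball of radius $R$ in $V$ contains at most
$$\tfrac32\exp(\pi\tau^2R^2/\lambda^2)\tag{3}$$
points of any coset of $L$.

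We now prove the upper bound of Theorem 4.1. Let $\mathcal F$ be a fiber on $A^r$ with total $k'\le k$ and at least two members. Put $\Lambda=\log(2k)\log q$. By Lemma 2.1, $\log(q^r)\le\Lambda$, and so $\tau=O(\Lambda)$.

*Case 1: $K^r\le k$.* By Lemma 4.2, a member of $\mathcal F$ is determined by its $D$ entries on $(A\setminus\{1\})^r$. Thus $|\mathcal F|\le(k+1)^D$, and $D\le k^\gamma$ by (2).

*Case 2: $K^r>k$.* Here (2) gives
$$k\theta/\lambda=k(K^r)^{\gamma-1}\le k^\gamma.\tag{4}$$
For $T,T'\in\mathcal F$ we have $PT-PT'=T-T'\in L$. So $P$ maps $\mathcal F$ injectively into one coset of $L$.

We cover the image by small balls, using Maurey's sampling argument [P81]. Let $w=\lceil k^\gamma\sqrt\Lambda\rceil$. Given $T\in\mathcal F$, draw cells $x^1,\dots,x^w$ independently from the distribution $T/k'$, and set
$$Z=\frac{k'}{w}\sum_{t=1}^wPe_{x^t}.$$
Then $\mathbf EZ=PT$ and $\mathbf E\|Z-PT\|_2^2\le k^2\theta^2/w$. Hence $PT$ lies within distance $k\theta/\sqrt w$ of some value of $Z$. Over all $T\in\mathcal F$, there are at most $q^{rw}$ such values. By (3) and (4),
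$$\ln|\mathcal F|\le w\Lambda+\ln\tfrac32+\frac{\pi\tau^2k^{2\gamma}}{w}=O(k^\gamma\Lambda^{3/2}).$$
This completes the proof of Theorem 4.1. □

## 5 SEQ's and Unique Polynomials

The probability that all outputs in $J$ equal 0 is the polynomial
$$\mathcal Q_J(p)=\prod_{i}\bigl(p+(1-p)\omega_i\bigr),\qquad\omega_i=\prod_{j\in J}\eta_{ij}.$$
By inclusion-exclusion, these polynomials determine the output distribution for every $p$.

Following [KM98], a class has *unique polynomials* if any two inequivalent members differ in some $\mathcal Q_J$. We say that it has *locally unique polynomials* if, for every $J$, its subnetworks on $J$ form a class with unique polynomials. This is necessary if each SEQ is to be answered from the distribution of the queried outputs alone.

### 5.1 A Fiber Has Few Distributions

**Lemma 5.1** *Among the tables of fan-in at most $k$ in one fiber on $A^r$, the polynomial $\mathcal Q_{[r]}$ takes at most $(k+1)^{(r+1)^{\ell-1}}$ values.*

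**Proof:** The polynomial is determined by the multiset of the $\omega_i$, and hence by the power sums
$$\sum_i\omega_i^t=\sum_{I\subseteq[r]}\ \sum_i\ \prod_{j\in I}(\eta_{ij}^t-1),\qquad t\ge1 .$$
The terms with $I\ne[r]$ are constant on the fiber. Only rows with no entry equal to 1 contribute to the term $I=[r]$. The contribution of such a row depends only on its *type*, the list of how often each of the $\ell$ weights occurs in it. There are $\binom{r+\ell-1}{\ell-1}\le(r+1)^{\ell-1}$ types, and at most $k$ rows of each. □

Within a fiber, all the other polynomials $\mathcal Q_J$ are constant. This has two consequences. First, if $C$ has locally unique polynomials, then
$$F(C)\le(k+1)^{(s+1)^{\ell-1}}.\tag{5}$$
Second, we may apply the pigeonhole principle to a fiber of size $\Phi(k)$. For fixed $\ell$, Lemmas 2.1 and 5.1 show that this loses only a factor $\exp(O(\log^\ell k))$. With Theorem 4.1, we obtain a large-scale version of the two-network example in Figure 1 of [KM98].

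**Corollary 5.2** *Fix $\ell\ge2$ and any $\ell$ weight values. For large $k$, there are $\exp(\Omega(k^\gamma/\sqrt{\log k}))$ inequivalent networks, with at most $k$ inputs and fewer than $s$ outputs, that have the same proper subnetworks and the same output distribution for every $p$.*

### 5.2 A Hard Class with Unique Polynomials

The exponent in (5) has the right order. Call weights in $(0,1)$ *multiplicatively independent* if no nontrivial product of their integer powers equals 1. The weights $1/2,1/3,1/5$ are an example.

**Lemma 5.3** *Fix $\ell$ multiplicatively independent weights. For large $k$, some fiber on $A^r$, with $r<s$ and total at most $k$, contains $\exp(\Omega(\log^\ell k))$ tables with distinct polynomials $\mathcal Q_{[r]}$.*

**Proof:** Let $r=\lfloor\frac12\log k\rfloor$ and $M=\lfloor k^{1/3}\rfloor$. There are $b=\binom{r+\ell-1}{\ell-1}=\Theta(\log^{\ell-1}k)$ types $\sigma=(\sigma_a)_{a\ne1}$. Choose a row $x^\sigma$ of each type. Let $E_\sigma$ and $O_\sigma$ be the positive and negative parts of $\bigotimes_j(e_1-e_{x^\sigma_j})\in L$. They have equal line sums, and each has total $2^{r-1}$.

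For $v\in\{0,\dots,M\}^b$, put
$$T^v=\sum_\sigma\bigl(v_\sigma E_\sigma+(M-v_\sigma)O_\sigma\bigr).$$
These $(M+1)^b$ tables lie in one fiber. Its total $bM2^{r-1}$ is at most $k$ for large $k$.

A row product $\omega\ne1$ contributes the root $\omega/(\omega-1)$ to $\mathcal Q_{[r]}$. So this polynomial and the total determine the multiset of row products. By multiplicative independence, they determine the formal polynomial
$$G(T)=\sum_xT(x)\prod_j\zeta_{x_j},$$
where $\zeta_1=1$ and the other $\zeta_a$ are variables. But
$$G(T^v)-G(T^{v'})=\sum_\sigma(v_\sigma-v'_\sigma)\prod_{a\ne1}(1-\zeta_a)^{\sigma_a}.$$
This is nonzero for $v\ne v'$, since the products are distinct monomials in the variables $1-\zeta_a$. □

If $\mathcal F$ is this family, then $\mathcal F^g$ has locally unique polynomials. Indeed, two members that differ on $J$ must differ on a whole group contained in $J$, and the polynomial of that group separates them.

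## 6 Putting the Pieces Together

We can now state the full result.

**Theorem 6.1** *Consider networks with $m$ inputs, $n$ outputs, fan-in at most $k$, and any $\ell$ known weight values other than 1. Let $s=\lfloor\log k\rfloor+2$ and $g=\min(\lfloor m/k\rfloor,\lfloor n/s\rfloor)$. The upper bounds below are deterministic and use SEQ's on at most $s$ outputs. The lower bounds assume $g\ge1$ and allow randomization and SEQ's of any size.*

*(a) For all $k$ and $\ell$, the number of SEQ's needed to learn $C_{\rm all}$ is at least*
$$g\Bigl(\tfrac16\,2^{\,k^{\gamma_\ell}/(60\sqrt{\ln4k})}-1\Bigr)$$
*and, with an absolute implied constant, at most*
$$kn\min(m,n)+n\exp\Bigl(O\bigl(k^{\gamma_\ell}\log^{5/2}(2k)\log^{3/2}(\ell+1)\bigr)\Bigr).$$

*(b) For fixed $\ell\ge2$ and large $k$, learning $C_{\rm all}$ requires $g\exp(\Omega(k^{\gamma_\ell}/\sqrt{\log k}))$ SEQ's even if the learner is given the exact output distribution for every $p$.*

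*(c) For fixed $\ell$, every known subclass with locally unique polynomials can be learned with $kn\min(m,n)+n\exp(O(\log^\ell(2k)))$ SEQ's. If the weights are multiplicatively independent and $k$ is large, some such subclass requires $g\exp(\Omega(\log^\ell k))$.*

**Proof:** The upper bounds follow from Theorem 3.4, using (1) and Theorem 4.1 for (a), and (5) for (c). The lower bounds follow from Lemma 3.1. For (a), apply it to a fiber of size $\Phi(k)$, using Lemma 2.1 and Theorem 4.1. For (b), use the family of Corollary 5.2. The groups are independent, so all members of $\mathcal F^g$ have the same output distribution for every $p$. For (c), use the family of Lemma 5.3. □

In comparison with the bound $mn\,k^{2k}\ell^k$ of [KM98], this gives the following picture.

- With one weight value, Lemma 4.2 gives $F(C_{\rm all})\le k+1$. The number of queries is then polynomial in $m$, $n$ and $k$.

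- With a fixed $\ell\ge2$, large $k$, $m\ge kn$, $n\ge s$, and queries on at most $k+1$ outputs, the optimal number lies between
$$\Omega(n^2/k^2)+n\exp(k^{\gamma_\ell-o(1)})\qquad\text{and}\qquad kn^2+n\exp(k^{\gamma_\ell+o(1)}).$$
The first term of the lower bound comes from Lemma 3.2(b).

- For $\ell\ge2$, direct calculation gives $1-\gamma_\ell\le1/\ell$. So with $\ell=\lceil\log k\rceil$ and $g\geq 1$, at least $\exp(\Omega(k/\sqrt{\log k}))$ queries are needed. Here the original dependence on $k$ is optimal up to logarithmic factors in the exponent.

- The query size $k+1$ can be lowered to $\lfloor\log k\rfloor+2$. By Lemma 3.2(a), it can be lowered no further once $m\ge2k$ and $n\ge s$.

We have not determined the exact power of $\log k$ in Theorem 4.1.
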